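# A short proof of the stability of reset-induced oscillations in an underdamped linear system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an underdamped linear mass-spring-damper system whose spring is reloaded by a fixed amount whenever it becomes unstretched. Bisoffi, Forni, Da Lio and Zaccarian proved that this hybrid system has a unique nontrivial periodic orbit, and that the orbit is asymptotically stable with only the origin outside its basin of attraction. We give an elementary proof under the same assumptions. The speed at the next reset is the maximum, over half a period of free motion, of a linear function of the state. This formula shows that the return map is a contraction, gives its best Lipschitz constant, and provides a continuous Lyapunov function.

## I. Introduction

A damped oscillator can be kept in motion by kicks that its own state triggers. The mechanism is classical in the theory of clocks [1], and it is used in robotics to excite compliant actuators [7]. Bisoffi, Forni, Da Lio and Zaccarian [2] expressed a switching law from [7] in the hybrid formalism of [5]. For every underdamped linear oscillator, they showed that there is exactly one nontrivial hybrid periodic orbit [2, Theorem 1]. Their main result is that this orbit is asymptotically stable with basin $\mathbb R^2\setminus\{0\}$ [2, Theorem 2].

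The proof in [2] balances energies. It identifies the dissipated energy with an area in the phase plane and builds a Lyapunov function from three energies. The decrease of this function at jumps is checked in three cases. Stability then follows from a local version of a theorem on persistently jumping systems [9].

Here we prove both theorems by balancing momentum. The work of the viscous force depends on the whole path, whereas its impulse depends only on the displacement. Accordingly, if $x_1$ is the elongation of the spring and $x_2$ is the velocity, the free motion satisfies
$$\frac{d}{dt}(m x_2+c x_1)=-k x_1 .$$
The quantity $mx_2+cx_1$ is therefore extremal at $x_1=0$, which is where the reset occurs, and there it equals $mx_2$. This makes the map from one reset speed to the next a maximum of affine functions, and its contraction property can be read from their slopes. Beyond calculus and compactness, the proof uses only the contraction mapping principle on a half-line.

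Section II recalls the model. Section III treats the periodic orbit and Section IV its stability. Section V compares the argument with earlier work. The three lemmas are proved in the Appendix.

## II. System description

The plant is $m\ddot q+c\dot q+k(q-\theta)=0$. The input $\theta$ is piecewise constant and changes by $\pm\hat\theta$ when $q=\theta$. With $x=(x_1,x_2):=(q-\theta,\dot q)$, the model of [2] is
$$
\dot x=Fx:=\begin{bmatrix}0&1\\-\frac km&-\frac cm\end{bmatrix}x,\quad x\in\mathcal C,
\qquad
x^+\in G(x):=\begin{bmatrix}\hat\theta\,\overline{\mathrm{sgn}}(x_2)\\ x_2\end{bmatrix},\quad x\in\mathcal D,
\tag{1}
$$
where
$$
\mathcal C=\{x: x_1x_2\le0\}\cup\{x:|x_1|\ge\hat\theta,\ x_1x_2\ge0\},\qquad \mathcal D=\{x:x_1=0\}.
$$
Here $\overline{\mathrm{sgn}}$ is the sign function, with $\overline{\mathrm{sgn}}(0)=\{-1,1\}$. Solutions $\phi(t,j)$ depend on ordinary time $t$ and on the number $j$ of jumps, as in [5]. A solution is *complete* if its domain is unbounded.

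Note that $\mathcal D\subset\mathcal C$ and that (1) is invariant under $x\mapsto-x$. The flow set is the union of the closed set
$$
\mathcal C_+:=\{x:x_1\ge0,\ x_2\le0\}\cup\{x:x_1\ge\hat\theta\}
$$
and its reflection $-\mathcal C_+$. These two sets meet only at the origin, so it suffices to describe the flow in $\mathcal C_+$.

## III. Hybrid periodic orbits

The following definition and assumption are those of [2].

**Definition 1.** A complete solution $\phi$ is a *hybrid periodic trajectory* if there is a nonzero pair $(T,J)\in\mathbb R_{\ge0}\times\mathbb Z_{\ge0}$ such that $\phi(t+T,j+J)$ is defined and equal to $\phi(t,j)$ for all $(t,j)\in\operatorname{dom}\phi$. Its image is a *hybrid periodic orbit*, called *nontrivial* if it is not a single point.

**Assumption 1.** The parameters $m,c,k,\hat\theta$ are positive and $c^2<4mk$.

Set
$$
a:=\frac{c}{2m},\qquad \omega:=\sqrt{\frac km-a^2},\qquad L:=\frac\pi\omega,\qquad \rho:=e^{-aL}\in(0,1).
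$$
The eigenvalues of $F$ are $-a\pm i\omega$, so $e^{FL}=-\rho I$. Thus $\rho$ is the decay of the free oscillation over the half-period $L$.

We call *arc* a maximal connected piece, contained in $\mathcal C$, of a nonzero trajectory of $\dot\xi=F\xi$. The arcs partition $\mathcal C\setminus\{0\}$, and each of them lies in $\mathcal C_+$ or in $-\mathcal C_+$. Our first lemma verifies the phase portrait described in [2], in which arcs run to $\mathcal D$ from the curve
$$
\mathcal C_0:=\{x:|x_1|=\hat\theta,\ x_1x_2\ge0\}\cup\{x:|x_1|\le\hat\theta,\ x_2=0\}.
$$

**Lemma 1.** Under Assumption 1, let $x\in\mathcal C_+\setminus\{0\}$ and $\xi(t):=e^{Ft}x$. There are $\tau=\tau(x)\in[0,L)$ and $s(x)>0$ such that:

(i) $\xi_1>0$ on $[0,\tau)$, $\xi_1<0$ on $(\tau,L)$, and $\xi(\tau)=(0,-s(x))$;

(ii) every maximal solution from $x$ flows for exactly $\tau$ time units and then jumps to $-(\hat\theta,s(x))$;

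(iii) the arc through $x$ starts on $\mathcal C_0$ and meets $\mathcal C_0$ nowhere else.

Extend $s$ to $\mathcal C$ by $s(-x):=s(x)$ and $s(0):=0$. For $x\ne0$, the number $s(x)$ is the *speed at the next reset*. It is constant along arcs, and different arcs have different endpoints. Hence the arcs in $\mathcal C_+$ are exactly the level sets of $s$ in $\mathcal C_+\setminus\{0\}$.

By item (ii) and symmetry, the maximal solution $\phi$ from any point of $\mathcal C\setminus\{0\}$ is unique, avoids the origin and jumps infinitely often. Moreover,
$$
t\le (j+1)L\qquad\text{for all }(t,j)\in\operatorname{dom}\phi. \tag{2}
$$
The value $s_j:=s(\phi(t,j))$ depends only on $j$, and
$$
s_{j+1}=P(s_j),\qquad\text{where } P(v):=s(\hat\theta,v)\ \text{ for } v\ge0. \tag{3}
$$

The next lemma is the core of the proof. It uses the Liénard variable
$$
p(x):=x_2+\tfrac cm x_1 .
$$

**Lemma 2.** Under Assumption 1,
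$$
s(x)=\max_{0\le t\le L}\ \big(-p(e^{Ft}x)\big)\qquad\text{for all }x\in\mathcal C_+, \tag{4}
$$
and consequently
$$
|P(v)-P(w)|\le\rho\,|v-w|\qquad\text{for all }v,w\ge0. \tag{5}
$$

By the contraction mapping principle, $P$ has a unique fixed point $v^\star$ in $[0,\infty)$. It is positive because $P$ is. Let $\Gamma$ be the arc starting at $(\hat\theta,v^\star)$, which ends at $(0,-v^\star)$.

In [2] the attractor is defined through kinetic energies. For $x\in\mathcal C\setminus\{0\}$, let $x_b=(x_{1b},x_{2b})\in\mathcal C_0$ be the first point of the arc through $x$. The backward and forward kinetic energies are $T_b(x):=\frac12mx_{2b}^2$ and $T_f(x):=\frac12ms(x)^2$, and
$$
\mathcal A:=\{x\in\mathcal C: T_b(x)=T_f(x),\ x\ne0\}. \tag{6}
$$
On an arc in $\mathcal C_+$, the condition $T_b=T_f$ reads $x_{2b}=s(x_b)$. Since $s(x_b)>0$, it holds exactly when $x_b=(\hat\theta,v)$ with $v=P(v)$, that is, when the arc is $\Gamma$. Therefore
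$$
\mathcal A=\Gamma\cup(-\Gamma)=\{x\in\mathcal C:s(x)=v^\star\}. \tag{7}
$$
In particular, $\mathcal A$ is nonempty and compact.

**Theorem 1** ([2, Theorem 1])**.** Under Assumption 1, system (1) has exactly one nontrivial hybrid periodic orbit, namely the set $\mathcal A$ in (6).

*Proof.* The solution from $(\hat\theta,v^\star)$ runs through $\Gamma$, jumps, runs through $-\Gamma$, and jumps back to its initial point. So $\mathcal A$ is a nontrivial hybrid periodic orbit.

Conversely, a nontrivial periodic trajectory takes a nonzero value and avoids the origin from then on. By periodicity it never visits the origin. Then (2) gives $J>0$, and (3) gives $P^J(s_j)=s_j$ for all $j$. The only fixed point of the contraction $P^J$ is $v^\star$. By (7), the trajectory stays in $\mathcal A$, and after its first jump it runs through both arcs. ∎

## IV. Almost global asymptotic stability

We use the notions of [5, Chapter 7]. Let $|x|_{\mathcal A}$ be the distance from $x$ to $\mathcal A$.

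- The set $\mathcal A$ is *stable* if, for each $\varepsilon>0$, there is $\delta>0$ such that every solution with $|\phi(0,0)|_{\mathcal A}\le\delta$ satisfies $|\phi(t,j)|_{\mathcal A}\le\varepsilon$ on its whole domain.
- Its *basin of attraction* $\mathcal B_{\mathcal A}$ is the set of points from which all solutions are bounded and all complete solutions converge to $\mathcal A$. No solution starts outside $\mathcal C\cup\mathcal D=\mathcal C$, so such points belong to the basin, as in [2].
- A stable set is *asymptotically stable* if its basin contains a neighborhood of it from which all maximal solutions are complete.

**Theorem 2** ([2, Theorem 2])**.** Under Assumption 1, the set $\mathcal A$ in (6) is asymptotically stable for (1), and $\mathcal B_{\mathcal A}=\mathbb R^2\setminus\{0\}$. All maximal solutions from $\mathcal C\setminus\{0\}$ are complete.

As a Lyapunov function we take the error in the next reset speed,
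$$
V(x):=|s(x)-v^\star|,\qquad x\in\mathcal C .
$$

**Lemma 3.** Under Assumption 1:

(i) $V$ is continuous, has compact sublevel sets, and vanishes exactly on $\mathcal A$;

(ii) every solution $\phi$ with $\phi(0,0)\ne0$ satisfies
$$
V(\phi(t,j))\le\rho^{\,j}\,V(\phi(0,0))\qquad\text{for all }(t,j)\in\operatorname{dom}\phi. \tag{8}
$$

*Proof of Theorem 2.* Maximal solutions from $\mathcal C\setminus\{0\}$ jump infinitely often, so they are complete.

Fix $\varepsilon>0$. The compact sets $K_\eta:=\{x\in\mathcal C:V(x)\le\eta\}$ decrease to $\mathcal A$ as $\eta\downarrow0$. Hence some $K_\eta$ with $0<\eta<v^\star$ lies within distance $\varepsilon$ of $\mathcal A$. This set excludes the origin, since $V(0)=v^\star$, so by (8) no solution leaves it. Because $V$ is continuous and $\mathcal A$ is compact, $K_\eta$ contains all points of $\mathcal C$ within some distance $\delta>0$ of $\mathcal A$. This proves stability.

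Now let $\phi(0,0)\ne0$. By (8), $\phi$ stays in a sublevel set of $V$ and is bounded. If $\phi$ is complete, then $j\to\infty$ along its domain by (2), so (8) brings it into $K_\eta$. As $\varepsilon$ was arbitrary, $\phi$ converges to $\mathcal A$.

Finally, the solution that flows forever at the origin is complete and does not approach $\mathcal A$. Thus $0\notin\mathcal B_{\mathcal A}$. ∎

**Remark 1.** The constant $\rho$ in (5) is the best possible. Indeed, taking $t=L$ in (4) gives $P(v)\ge\rho\,(v+2a\hat\theta)$ for all $v\ge0$, which rules out any smaller Lipschitz constant on $[0,\infty)$. It does not depend on $\hat\theta$. For the values $m=1$, $c=0.3$, $k=1$ simulated in [2], $\rho\approx0.62$.

**Remark 2.** By (2), $\rho^{\,j}\le\rho^{-1}e^{-at}$. So along solutions from $\mathcal C\setminus\{0\}$, the function $V$ decays in ordinary time at least at the exponential rate of the free oscillator.

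## V. Conclusions and future research

Formula (4) replaces the area lemma and the three-case analysis of [2]. It also gives the continuity of $V$ without any study of how the flight time $\tau$ depends on the state. Since $V$ decreases geometrically at jumps, stability follows from the definitions, and neither [9] nor an invariance principle is needed.

Several ingredients come from earlier work.

- The model, the curve $\mathcal C_0$, the forward energy $T_f=\frac12ms^2$ and the choice of a Lyapunov function that is constant along flows are from [2]. The link between Lyapunov functions and return maps is also studied in [11].
- Reducing a self-sustained oscillation to a scalar return map is classical, as is the Liénard variable; see [1]. The step from (4) to (5) is the usual envelope argument of convex analysis.
- For relay feedback, Gonçalves, Megretski and Dahleh [6] represent return maps by linear maps depending on a scalar function of the state. Rabi [10] uses a contraction argument for second-order stable nonminimum-phase plants.
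- Petri, Postoyan and Heemels [8] treat a linear oscillator with kicks in the velocity. There the time between jumps is constant, whereas in (1) it varies with the speed.
- Monotonicity, concavity and asymptotic slopes of the related half-maps from a line to itself are obtained in [4]. Xu and Yu [12, Proposition 2.2] give a short derivation of the derivatives of those maps from the implicit function theorem and Liouville's formula.

What the present proof adds is the representation (4), which removes the need to differentiate the return map. We are not aware of an earlier use of it for this problem.

Linearity is essential to the passage from (4) to (5), so our argument does not cover the nonlinear mechanical systems studied in [3]. With a nonlinear restoring spring and linear damping, $p$ is still extremal at resets, but its values along the flow are no longer affine in the initial speed. It would be interesting to find a comparison argument that takes the place of linearity in that setting.

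## Appendix

### A. Proof of Lemma 1

*Item (i).* The function $\xi_1$ is a damped sinusoid. Either $\xi_1(0)>0$, or $\xi_1(0)=0$ and $\dot\xi_1(0)<0$. Hence
$$
\xi_1(t)=Re^{-at}\sin\big(\omega(\tau-t)\big)
$$
with $R>0$ and $\tau\in[0,L)$. The claim follows with $s(x)=R\omega e^{-a\tau}$.

*Item (ii).* Since $\frac{d}{dt}(e^{2at}\xi_2)=-\frac kme^{2at}\xi_1$, the function $e^{2at}\xi_2$ is strictly decreasing on $[0,\tau]$. If $\xi_2(t)\ge0$ for some $t\in(0,\tau]$, then $\xi_2>0$ on $[0,t)$. In that case $x_2>0$, so $x_1\ge\hat\theta$ and $\xi_1(t)>\hat\theta$. Thus at each $t\in(0,\tau]$, either $\xi_2(t)<0\le\xi_1(t)$ or $\xi_1(t)>\hat\theta$. This gives
$$
\xi(t)\in\mathcal C_+\setminus\mathcal C_0\qquad\text{for }0<t\le\tau. \tag{9}
$$
The solution can therefore flow until time $\tau$, and by (i) it cannot jump earlier. Just after $\tau$ we have $-\hat\theta<\xi_1<0$ and $\xi_2<0$, so $\xi$ is outside $\mathcal C$. The solution must then jump at time $\tau$, to $G(0,-s(x))=-(\hat\theta,s(x))$.

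*Item (iii).* Since $e^{-FL}x=-x/\rho\notin\mathcal C_+$, the arc through $x$ has a first point $x_b$, which lies on the boundary of $\mathcal C_+$. This boundary consists of $\mathcal C_0\cap\mathcal C_+$ and the half-line $\{x_1=0,\ x_2<0\}$. From the half-line, the backward flow enters the fourth quadrant, so no arc starts there. Hence $x_b\in\mathcal C_0$. By (9) applied to $x_b$, the arc does not meet $\mathcal C_0$ again. ∎

### B. Proof of Lemma 2

For $x=0$, formula (4) is trivial. Otherwise let $\xi(t)=e^{Ft}x$. Then
$$
\frac{d}{dt}\big(-p(\xi(t))\big)=\frac km\,\xi_1(t).
$$
By Lemma 1(i), $-p(\xi(t))$ increases on $[0,\tau]$ and decreases on $[\tau,L]$. Its value at $\tau$ is $s(x)$. This proves (4).

For (5), introduce
$$
h(t):=\frac{e^{-at}\sin\omega t}{\omega},\qquad
g(t):=\dot h(t)+2ah(t)=e^{-at}\Big(\cos\omega t+\frac a\omega\sin\omega t\Big).
$$
The free motion from $(0,1)$ is $(h,\dot h)$, and $p$ takes the value $g$ along it. The free motion from $(\hat\theta,v)$ has first component $\hat\theta g+vh$. On $[0,L]$ we have $h\ge0$ and $\dot g=-\frac kmh\le0$, so $g\ge g(L)=-\rho$.

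Fix $v,w\ge0$ and let $\tau=\tau(\hat\theta,v)$. From $\hat\theta g(\tau)+vh(\tau)=0$ we get $g(\tau)\le0$, and hence $|g(\tau)|\le\rho$. Using this same time $\tau$ in the maximum (4) for $P(w)$, we obtain by linearity
$$
P(w)\ \ge\ -p\big(e^{F\tau}(\hat\theta,w)\big)\ =\ P(v)-(w-v)\,g(\tau)\ \ge\ P(v)-\rho\,|v-w| .
$$
Exchanging $v$ and $w$ gives (5). ∎

### C. Proof of Lemma 3

*Item (i).* By (4), the restriction of $s$ to $\mathcal C_+$ is a maximum of linear functions with uniformly bounded coefficients, so it is Lipschitz. By symmetry the same holds on $-\mathcal C_+$. Both sets are closed, so $s$ and $V$ are continuous on $\mathcal C$.

For $x\in\mathcal C_+\setminus\{0\}$ we have $x=e^{-F\tau(x)}(0,-s(x))$. With $M:=\max_{0\le t\le L}\|e^{-Ft}\|$, it follows that
$$
|x|\le Ms(x)\le M\,(V(x)+v^\star)\qquad\text{for all }x\in\mathcal C .
$$
The sublevel sets of $V$ are therefore closed and bounded. The zero set of $V$ is $\mathcal A$ by (7).

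*Item (ii).* We have $V(\phi(t,j))=|s_j-v^\star|$. By (3) and (5),
$$
|s_{j+1}-v^\star|=|P(s_j)-P(v^\star)|\le\rho\,|s_j-v^\star| ,
$$
and (8) follows by induction. ∎
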